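# On Unbounded Regularization Parameters in the Bregman Proximal Point Algorithm without the Cutting Plane Property: Two Counterexamples in $\mathbb R^3$

Claude

*Autonomous unpublished manuscript*

Langenberg proved that the Bregman Proximal Point Algorithm converges without the cutting plane property if there is an interior solution or if the boundary of the feasible set contains no segment. He assumed bounded regularization parameters $\chi_k$. With the cutting plane property, $\sum 1/\chi_k=\infty$ is enough. We show that without it, no sequence $\chi_k\to\infty$ is enough, however slowly it grows.

Our first example is one fixed linear monotone saddle-point operator on $\mathbb R^3$ with an interior solution. Given $\chi_k\to\infty$, any zone-coercive Bregman-like function can be modified near the solution so that, for a suitable starting point, no cluster point solves the problem. More generally, we determine the admissible parameter sequences for all linear monotone operators with an interior solution, except those equivalent to a plane rotation.

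For sets without boundary segments and operators that are pseudomonotone with respect to the solution set, we give a necessary and sufficient condition on parameter sequences bounded away from zero. Its necessity follows from a second example, with a $C^\infty$ operator and a standard Bregman-like function on the unit ball.

Keywords: Variational inequalities, Bregman distances, Proximal Point Algorithm, cutting plane property, regularization parameters

Mathematics Subject Classification: 47H05, 47J20, 65K10, 90C25

## 1. Introduction

For a set $K\subset\mathbb R^n$ and an operator $F:K\to2^{\mathbb R^n}$, the variational inequality $VI(K,F)$ asks for $x^*\in K$ and $f^*\in F(x^*)$ with
$$\langle f^*,x-x^*\rangle\ge0\quad\forall\,x\in K.$$
We write $SOL(K,F)$ for its solution set and work under the following hypotheses.

**Assumption A.**

(A.1) $K$ is closed and convex, $\operatorname{int}K\ne\emptyset$ and $SOL(K,F)\neq\emptyset$.

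(A.2) If $z^k\to z$ in $K$ and $f^k\in F(z^k)$, then a subsequence of $\{f^k\}$ converges to an element of $F(z)$.

(A.3) $F$ is pseudomonotone with respect to the solution set: $\langle f,x-x^*\rangle\ge0$ for all $x\in K$, $f\in F(x)$ and $x^*\in SOL(K,F)$.

**Definition 1.1 (see [9]).** $F$ has the *cutting plane property* (CPP) if equality in (A.3) implies $x\in SOL(K,F)$.

The CPP typically fails for saddle-point problems. Langenberg [13, Theorems 5.1 and 5.8] showed that the Bregman Proximal Point Algorithm (BPPA) does not need it in either of two situations:

(I) some solution lies in $\operatorname{int}K$;

(S) $\partial K$ contains no line segment.

As in [7, 11, 16], his regularization parameters $\chi_k$ are bounded above. He notes that some methods do without this bound, but regards it as a mild restriction.

Earlier work suggests that the bound could be relaxed. For convex minimization, $\sum1/\chi_k=\infty$ suffices [8]. For the Euclidean method, Brézis and Lions [4] proved that $\sum1/\chi_k^2=\infty$ suffices for every maximal monotone operator with a zero. A plane rotation shows that their condition is sharp, but this example says nothing about $\chi_k=\sqrt k$ or $\chi_k=\log k$. Orabona's recent convergence theorem for entropic saddle-point iterations [15] uses constant steps. Two known divergence examples have other causes: the boundary behaviour of a specially constructed kernel on a square [3], and the failure of (A.3) at some solutions [5].

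This paper has three aims.

- Under (I), we show that $\liminf\chi_k<\infty$ is the exact condition for convergence with all zone-coercive Bregman-like functions. It is necessary already for $F(x)=(x_2,-x_1,x_3)$, the Lagrangian operator of $\min\{x_3^2/2:x_1=0\}$. Thus the Brézis–Lions theorem has no general Bregman version in $\mathbb R^3$.
- We identify the linear monotone operators with an interior solution that behave in this way. Apart from one exceptional type of rank two, the exact condition is always either $\sum1/\chi_k=\infty$ or $\liminf\chi_k<\infty$ (Theorem 4.6).
- Under (S), for parameters bounded away from zero, we find the exact condition. It is stronger than $\liminf\chi_k<\infty$, and it is necessary even for the explicit kernel with $p=1/2$ used in [12, 13] on a ball (Theorem 5.1).

For nondecreasing parameters, the upper bound in both theorems of [13] is therefore necessary.

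## 2. Bregman-like functions and the algorithm

Put $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

**Definition 2.1 (see [12, 13]).** A *kernel* for $K$ is a zone-coercive Bregman-like function with zone $\operatorname{int}K$, that is, a function $h:K\to\mathbb R$ with these properties:

(B.1) $h$ is continuous and strictly convex on $K$, is $C^1$ on $\operatorname{int}K$, and $\nabla h(\operatorname{int}K)=\mathbb R^n$.

(B.2) $D_h(x,\cdot)$ has bounded sublevel sets for every $x\in K$.

(B.3) If $\operatorname{int}K\ni z^k\to z$, then $D_h(z,z^k)\to0$, or $D_h(z',z^k)\to\infty$ for all $z'\in K\setminus\{z\}$.

The remaining axiom listed in [13] is redundant by [16, Theorem 2.4]. By (B.1), the conjugate $h^*$ is finite and $C^1$, and $\nabla h:\operatorname{int}K\to\mathbb R^n$ is a homeomorphism with inverse $\nabla h^*$. On the unit ball, [13, Lemma 2.2] provides the kernel
$$h(x)=-\sqrt{1-\|x\|^2}+\tfrac\kappa2\|x\|^2,\qquad\kappa>0.\tag{1}$$

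Throughout, $\chi_k>0$, $\lambda_k=1/\chi_k$ and $t_k=\sum_{i<k}\lambda_i$.

**Algorithm 2.2 (BPPA).** Starting from $x^0\in\operatorname{int}K$, find $x^{k+1}\in\operatorname{int}K$ and $f^k\in F(x^{k+1})$ such that
$$u^{k+1}=u^k-\lambda_kf^k,\qquad\text{where }u^k=\nabla h(x^k).\tag{2}$$

Our positive results concern any sequence satisfying (2). For a linear monotone $F$, each step exists and is unique, since $\partial h+\lambda_kF$ is maximal monotone, strictly monotone and coercive.

Equation (2) can always be solved for $x^k$, given $x^{k+1}$ and $f^k$. Hence a sequence satisfying (2) from some index on extends backwards to a full run of the algorithm.

## 3. Sufficient conditions for convergence

Assumption A holds in this section. The arguments are adaptations of those in [4, 13], and the CPP plays the part of Bruck's demipositivity [6]. They supply the conditions whose sharpness is proved later.

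**Lemma 3.1.** *Let $x^*$ be a solution.*

1. *$D_h(x^*,x^k)$ is nonincreasing, $\{x^k\}$ and $\{f^k\}$ are bounded, and the series $\sum D_h(x^{k+1},x^k)$ and $\sum\lambda_k\langle f^k,x^{k+1}-x^*\rangle$ converge.*
2. *If $z\in K$, $\operatorname{int}K\ni z^l\to\bar x\in\partial K$ and $D_h(z,z^l)$ is bounded, then $[z,\bar x]\subset\partial K$.*
3. *If $x^{k_l}\to\bar x\in\operatorname{int}K$, then $x^{k_l+1}\to\bar x$. If moreover $\bar x$ is a solution, then $x^k\to\bar x$.*

**Proof.** Part 1 follows from (A.2), (A.3), (B.2) and the identity
$$D_h(x^*,x^k)-D_h(x^*,x^{k+1})=D_h(x^{k+1},x^k)+\lambda_k\langle f^k,x^{k+1}-x^*\rangle.$$

In part 2 we have $\|\nabla h(z^l)\|\to\infty$. Let $\nu$ be a cluster point of the normalized gradients. Dividing $D_h(x,z^l)\ge0$ by $\|\nabla h(z^l)\|$ gives $\langle\nu,x-\bar x\rangle\le0$ for all $x\in K$, with equality for $x=z$. So $z$ and $\bar x$ lie in a supporting hyperplane.

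In part 3, each cluster point $x'$ of $\{x^{k_l+1}\}$ satisfies $D_h(x',\bar x)=0$. If $\bar x$ is a solution, then $D_h(\bar x,x^k)\to0$ by part 1. Every cluster point $x'$ of $\{x^k\}$ is then interior by part 2, and satisfies $D_h(\bar x,x')=0$. □

The condition adapted to (S) is the following.

(P) There are indices $k_1<k_2<\cdots$ such that both $\chi_{k_l}$ and $\sum_{k_l<k<k_{l+1}}1/\chi_k$ are bounded in $l$.

**Theorem 3.2.** *The iterates converge to a solution in each of these cases:*

1. *(I) or (S) holds, $F$ has the CPP, and $\sum\lambda_k=\infty$.*
2. *(I) holds and $\liminf\chi_k<\infty$.*
3. *(I) holds, $\nabla h$ is locally Lipschitz on $\operatorname{int}K$, and $\sum\lambda_k^2=\infty$.*
4. *(S) and (P) hold.*

**Proof.** Fix a solution $x^*$. By Lemma 3.1, all cluster points are interior under (I), and every boundary cluster point equals $x^*$ under (S). So we may assume that some subsequence $\{x^{p_l}\}$ has an interior limit. It suffices to find an interior cluster point that is a solution.

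*Case 1.* Let $q_l$ be the least index with $\sum_{k=p_l}^{q_l}\lambda_k\ge1$. By Lemma 3.1 there are $m_l\in[p_l,q_l]$ with $\langle f^{m_l},x^{m_l+1}-x^*\rangle\to0$. By (2), $\{u^{m_l}\}$ is bounded. Along a subsequence, $x^{m_l}$ and $x^{m_l+1}$ therefore have a common interior limit. It is a solution by (A.2) and the CPP.

*Cases 2 and 4.* There are $m_l\to\infty$ for which $\chi_{m_l}$ and $u^{m_l}$ are bounded. This is immediate in case 2. In case 4, let $m_l$ be the first index from (P) with $m_l\geq p_l$, and use (2). Along a subsequence, $x^{m_l}$ and $x^{m_l+1}$ tend to the same interior point $\bar x$. Hence $f^{m_l}=\chi_{m_l}(u^{m_l}-u^{m_l+1})\to0$, and $0\in F(\bar x)$.

*Case 3.* The iterates stay in a compact subset of $\operatorname{int}K$. The descent lemma, applied to the nonnegative function $D_h(\cdot,x^k)$ at $x^{k+1}$, gives $\|u^{k+1}-u^k\|^2\le2LD_h(x^{k+1},x^k)$ with $L$ independent of $k$. Thus $\sum\lambda_k^2\|f^k\|^2<\infty$. A subsequence of $\{f^k\}$ tends to zero, and (A.2) applies. □

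## 4. A planar construction and its consequence

We first construct an orbit for a nonsmooth convex function in the plane. We then add a coordinate that distinguishes all the iterates, which allows a kernel to be fitted to the whole orbit exactly. The idea of seeking worst cases for Bregman methods among nonsmooth limits of kernels is due to Dragomir, Taylor, d'Aspremont and Bolte [10], who used it for finitely many gradient steps.

### 4.1. An orbit for a nonsmooth function

Let $R(x_1,x_2)=(-x_2,x_1)$.

**Proposition 4.1.** *Let $\lambda_k\to0$ and $\sum\lambda_k^2=\infty$. There are a convex function $H:\mathbb R^2\to\mathbb R$ and points $u^k$ and $x^k\in\partial H(u^k)$, defined for all large $k$, such that*
$$u^{k+1}=u^k+\lambda_kRx^{k+1},\qquad\|u^k\|\to1,\qquad\|x^k-u^k\|\to0.$$
*Moreover, $H(z)=1/2$ and $z\in\partial H(z)$ whenever $\|z\|=1$.*

The orbit will travel around a polygonal level set until the steps have become small, and then descend to a finer polygon.

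Put $r_j=1+2^{-j}$ and $\ell_j=r_j^2/2$. For $j\ge1$, let $C_j$ consist of $N_j$ equally spaced points on the circle of radius $r_j$. Let $C$ be the union of the closed unit disc and all $C_j$. This set is compact. Define
$$G(u)=\max_{x\in C}\{\langle x,u\rangle-\tfrac12\|x\|^2\}=\tfrac12\|u\|^2-\tfrac12\operatorname{dist}(u,C)^2.$$
The function $G$ is convex and coercive, and equals $\|u\|^2/2$ on the unit disc. Its subdifferential at $u$ is the convex hull of the points of $C$ nearest to $u$. Hence
$$\|g\|\le3/2,\qquad\|g-u\|\le\operatorname{dist}(u,C)\qquad(g\in\partial G(u)).\tag{3}$$

Consider the disjoint annuli $\Omega_j=\{u:|\|u\|-r_j|<2^{-j-3}\}$. Take $N_j$ so large that all nearest points in $C$ to points of $\Omega_j$ belong to $C_j$. On $\Omega_j$ we then have
$$G(u)=G_j(u):=\max_{x\in C_j}\langle x,u\rangle-\ell_j.$$
Increase $N_j$ so that the regular polygon $\{G_j=\ell_j\}$, whose inradius is $r_j$, lies in $\Omega_j$. Choose a compact interval $I_j$ of positive length and midpoint $\ell_j$ such that $\{G_j=c\}\subset\Omega_j$ for all $c\in I_j$.

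A positive level set of $G$ meets each ray from the origin exactly once. These polygons are therefore the level sets $\{G=c\}$, $c\in I_j$. In particular, the intervals $I_j$ are disjoint and decrease to $1/2$.

The cones over the edges of these polygons will be called *$j$-sectors*. We orient them counterclockwise and let each contain its initial ray but not its terminal ray. The bisector divides a sector into a first and a second half.

A *step with factor* $\mu\in[1,2]$ is a relation
$$u^{k+1}=u^k+\lambda_k\mu Rg,\qquad g\in\partial G(u^{k+1}).\tag{4}$$
Its length is at most $3\lambda_k$. Since $Rg\perp g$, convexity gives $G(u^{k+1})\le G(u^k)$. The hypotheses of Proposition 4.1 apply in the next three lemmas.

**Lemma 4.2.** *The following holds if $\delta_j>0$ is small enough. If $\lambda_k\le\delta_j$, $G(u^k)\in I_j$ and a step strictly decreases $G$, then $u^k$ lies in the second half of a $j$-sector and $u^{k+1}$ in the first half of the next one.*

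**Proof.** For small $\delta_j$, we have $u^{k+1}\in\Omega_j$, and the angle between the two points is less than half a sector. The motion is strictly counterclockwise, because
$$\det(u^k,u^{k+1})=\lambda_k\mu\langle g,u^{k+1}\rangle\ge\lambda_k\mu G(u^{k+1})>0.$$
If both points belonged to one sector, $u^{k+1}$ would lie in its interior. On that sector, $G_j$ would be affine with gradient $g$, so the step would preserve $G$. □

**Lemma 4.3.** *The following holds if $\delta_j>0$ is small enough. Let $c\in I_j$, let $\lambda_k\le\delta_j$ for all $k\ge p$, and let $u^p\in\{G=c\}$ lie in the first half of a $j$-sector. Then there is $m_0>p$ such that, for every $m\ge m_0$, every $z\in\{G=c\}$ in the second half of a $j$-sector can be reached as $u^m=z$ by steps within $\{G=c\}$ with factors in $[r_j,r_{j-1}]$.*

**Proof.** The edge length $L$ of the polygon has a positive lower bound depending only on $j$. The outer normal of an edge, scaled to length $r_j$, is a subgradient of $G$ along that whole edge. A counterclockwise move within an edge is therefore a step of the required kind whenever its speed $\|u^{k+1}-u^k\|/\lambda_k$ lies in $J=[r_j^2,r_jr_{j-1}]$.

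Let $w$ be the midpoint of $J$. Join $u^p$ to $z$ counterclockwise along the polygon. Choose the number of full turns so that the length of the path differs from $w(t_m-t_p)$ by at most the perimeter. Traverse the path at constant speed during $[t_p,t_m]$. Since $t_m\to\infty$, this speed lies in the middle third of $J$ for all large $m$, uniformly in $z$.

Now replace each time at which a vertex is passed by the nearest $t_k$, and use constant speed on each straight piece. Every piece has length at least $L/2$, and its duration changes by at most $2\delta_j$. For small $\delta_j$, all speeds remain in $J$. Let $u^k$ be the position at time $t_k$. □

The orbit must also be able to leave a polygon, although the sequence $\{\lambda_k\}$ may be very irregular. An area argument provides this.

**Lemma 4.4.** *For every $c>1/2$, $\mu\in[1,2]$ and $m$, there is a finite chain of steps with factor $\mu$ from some $u^m$ with $G(u^m)=c$ to some $u^{m'}$ with $G(u^{m'})\le1/2$.*

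**Proof.** Fix $m'$ with
$$\frac\pi4\sum_{m\le k<m'}\lambda_k^2>\operatorname{area}\{G\le c\}.$$
Let $G_\varepsilon\ge G$ be a radial mollification of $G$ at scale $\varepsilon$, plus $\varepsilon\|u\|^2/2$. For small $\varepsilon$, the convex set $B=\{G_\varepsilon\le1/2\}$ contains the disc of radius $1/2$, and $\nabla^2G_\varepsilon=(1+\varepsilon)I$ on that disc.

Put $\Phi_k=I-\lambda_k\mu R\nabla G_\varepsilon$. This map is bijective, because $R\Phi_k=R+\lambda_k\mu\nabla G_\varepsilon$ is continuous and strongly monotone. Its Jacobian determinant is
$$1+\lambda_k^2\mu^2\det\nabla^2G_\varepsilon.$$
Convexity gives $G_\varepsilon\circ\Phi_k\ge G_\varepsilon$, and hence $B\subset\Phi_k(B)$.

Define $B_{m'}=B$ and $B_k=\Phi_k(B_{k+1})$. These sets are connected and contain $B$, so
$$\operatorname{area}B_k\ge\operatorname{area}B_{k+1}+\pi\lambda_k^2/4.$$
Consequently $B_m$ contains the origin and a point with $G>c$. It therefore contains a point $u^m_\varepsilon$ with $G=c$.

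The points $u_\varepsilon^{k+1}=\Phi_k^{-1}(u_\varepsilon^k)$ satisfy (4) for $G_\varepsilon$ and end in $B$. They are bounded uniformly in $\varepsilon$, since $G_\varepsilon$ does not increase along them. Let $\varepsilon\to0$ along a subsequence. Since $G_\varepsilon\to G$ locally uniformly, the limits of the gradients are subgradients of $G$, and we obtain the chain. □

**Proof of Proposition 4.1.** Fix $\delta_j$ as in Lemmas 4.2 and 4.3, and so small that a step with $\lambda_k\le\delta_j$ changes $G$ by less than half the length of $I_j$. We construct the orbit together with indices $p_j$ such that:

- $c_j:=G(u^{p_j})\in I_j$;
- $u^{p_j}$ lies in the first half of a $j$-sector;
- $\lambda_k\le\delta_j$ for all $k\ge p_j$.

Begin with a large $p_1$ and a vertex of $\{G=\ell_1\}$. Given $u^{p_j}$, take $m_0$ from Lemma 4.3 and choose $m\ge m_0$ with $\lambda_k\le\delta_{j+1}$ for all $k\ge m$. Apply Lemma 4.4 with $c=c_j$ and $\mu=r_j$.

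In the resulting chain, let $q$ be the last index at which $G=c_j$, and let $p_{j+1}$ be the first at which $G<\ell_{j+1}$. Both ends of the step leading to $u^{p_{j+1}}$ have their levels in $I_{j+1}$. By Lemma 4.2, $u^q$ lies in the second half of a $j$-sector, and $u^{p_{j+1}}$ lies in the first half of a $(j+1)$-sector. Keep the chain from $q$ to $p_{j+1}$, and join $u^{p_j}$ to $u^q$ by Lemma 4.3. This completes the induction.

Now put
$$H=\psi\circ G,\qquad\psi(s)=s+\sum_{j\ge1}2^{-j}\max\{s-c_j,0\}.$$
The function $\psi$ is convex and increasing. It satisfies $\partial\psi(c_j)=[r_j,r_{j-1}]$, and $r_j\in\partial\psi(s)$ for $s\in[c_{j+1},c_j]$. In every step (4) of our orbit we thus have $\mu\in\partial\psi(G(u^{k+1}))$. Hence $x^{k+1}:=\mu g\in\partial H(u^{k+1})$.

Since $G(u^k)\to1/2$, we get $\|u^k\|\to1$. The factors tend to $1$, so (3) gives $\|x^k-u^k\|\to0$. The last assertion follows from $\psi(1/2)=1/2$ and $1\in\partial\psi(1/2)$. □

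### 4.2. From the orbit to a kernel

The next lemma is related to the $C^1$ convex extension theorem of [1] and to the finite interpolation results of [10]. The use of the proximal average to combine smoothness with strict convexity comes from [2].

**Lemma 4.5.** *Let $\Psi:\mathbb R^n\to\mathbb R$ be convex, and let $S$ be a nonempty compact set of pairs $(x,u)$ with $x\in\partial\Psi(u)$. Suppose that $x\notin\partial\Psi(u')$ whenever $(x,u)$ and $(x',u')$ are distinct elements of $S$. Then there is a Lipschitz, strictly convex $C^1$ function $\varphi$ on $\mathbb R^n$ with $\nabla\varphi(x)=u$ for all $(x,u)\in S$.*

**Proof.** For $a=(x,u)$ and $a'=(x',u')$ in $S$, put
$$\Delta(a,a')=\Psi(u')-\Psi(u)-\langle x,u'-u\rangle=\Psi^*(x)-\Psi^*(x')-\langle u',x-x'\rangle.$$
This function is continuous on $S\times S$ and positive off the diagonal. Thus
$$d(t)=\min\big(\{1\}\cup\{\Delta(a,a'):\|a-a'\|\ge t\}\big)$$
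is positive and nondecreasing for $t>0$. The function
$$\omega(t)=\frac1{1+\operatorname{diam}S}\int_0^t\!\int_0^sd(r)e^{-r}\,dr\,ds$$
is Lipschitz, increasing and strictly convex, and $\omega(\|a-a'\|)\le\Delta(a,a')$. Define
$$\varphi_1(z)=\max_{(x,u)\in S}\{\Psi^*(x)+\langle u,z-x\rangle+\omega(\|z-x\|)\},$$
$$\Psi_2(w)=\max_{(x,u)\in S}\{\Psi(u)+\langle x,w-u\rangle+\omega(\|w-u\|)\}.$$
Both functions are Lipschitz. They are strictly convex because the maxima are attained. The bound on $\omega$ gives $u\in\partial\varphi_1(x)$ and $x\in\partial\Psi_2(u)$ on $S$.

Restrict $\Psi_2$ to a closed ball containing all these $u$, and let $\varphi_2$ be the conjugate of the restriction. Then $\varphi_2$ is Lipschitz and differentiable, with $\nabla\varphi_2(x)=u$ on $S$.

Let $P_i=(I+\partial\varphi_i)^{-1}$. By Moreau's theorem [14], an average of proximal mappings is a proximal mapping. So $P=(P_1+P_2)/2$ equals $(I+\partial\varphi)^{-1}$ for a closed proper convex function $\varphi$. The graph of $\partial\varphi$ is $\{(Pz,z-Pz):z\in\mathbb R^n\}$. Since $I-P$ has bounded range, $\varphi$ is finite and Lipschitz.

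All the maps $P_i$ and $I-P_i$ are firmly nonexpansive. Differentiability of $\varphi_2$ makes $P_2$ injective, and strict convexity of $\varphi_1$ makes $I-P_1$ injective. Hence $P$ and $I-P$ are strictly monotone. It follows that $\partial\varphi$ is single-valued and injective, so $\varphi$ is $C^1$ and strictly convex. Finally, $P(x+u)=x$ on $S$. □

Now let $F(x)=Mx$ be linear and monotone, with an interior solution. After a translation, we may assume $0\in\operatorname{int}K$. A solution $x$ satisfies $\langle Mx,z\rangle\ge\langle Mx,x\rangle\ge0$ for all $z\in K$, so $SOL(K,F)=K\cap\ker M$. Put
$$Z=\{x:\langle Mx,x\rangle=0\}=\ker(M+M^T).$$
Since $\ker M=\ker M^T$, the CPP holds exactly when $Z=\ker M$.

Call $\{\chi_k\}$ *admissible* for $M$ if the iterates converge to a solution for every kernel and every starting point.

**Theorem 4.6.** *Let $K$ be closed and convex, let $0\in\operatorname{int}K$, and let $h_0$ be a kernel for $K$. Let $M\neq0$ be monotone.*

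1. *If $\langle Mx,y\rangle=0$ for all $x,y\in Z$, then $\{\chi_k\}$ is admissible if and only if $\sum1/\chi_k=\infty$.*
2. *If $\langle Mx,y\rangle\ne0$ for some $x,y\in Z$ and $\operatorname{rank}M\ge3$, then $\{\chi_k\}$ is admissible if and only if $\liminf\chi_k<\infty$. More precisely, let $\chi_k\to\infty$ and let $U$ be a neighbourhood of $0$. Then there are a kernel $h$, equal to $h_0$ outside $U$, and a starting point for which no cluster point of the iterates is a solution.*

**Proof of part 1.** Suppose that $\sum\lambda_k=\infty$. By Theorem 3.2 we may assume $\lambda_k\to0$. By Lemma 3.1, the iterates stay in a compact subset of $\operatorname{int}K$, and
$$\sum\lambda_k\operatorname{dist}(x^{k+1},Z)^2<\infty.$$
Also $\|u^{k+1}-u^k\|=O(\lambda_k)$, and $\nabla h^*$ is uniformly continuous on bounded sets. If $\operatorname{dist}(x^p,Z)\ge\varepsilon$, the distance therefore remains at least $\varepsilon/2$ for $0\le t_k-t_p\le\tau$, with $\tau>0$ independent of $p$. This cannot happen infinitely often, so $\operatorname{dist}(x^k,Z)\to0$.

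Let $x^p\to\bar x$ along a subsequence. Uniformly for $q\ge p$ with $t_q-t_p\le1$, the hypothesis on $Z$ gives
$$\langle u^q-u^p,x^q-x^p\rangle=-\sum_{p\le k<q}\lambda_k\langle Mx^{k+1},x^q-x^p\rangle\to0.$$
Compactness and strict monotonicity of $\nabla h$ imply $x^q\to\bar x$ uniformly for these $q$. With the largest such $q$, we obtain $0=\lim(u^p-u^q)=M\bar x$. Lemma 3.1 gives convergence.

If $\sum\lambda_k<\infty$, choose $\bar x\in\operatorname{int}K$ with $M\bar x\ne0$, and put $x^m=\bar x$. Later iterates lie in a bounded set independent of $m$. For large $m$, they stay as close to $\bar x$ as we wish, by (2). Extend this sequence backwards.

**Proof of part 2.** Sufficiency is contained in Theorem 3.2. Let $\lambda_k\to0$.

*Normal form.* Choose $e_1,e_2\in Z$ with $\langle Me_2,e_1\rangle=1$. Complete them to a basis by vectors $w$ with $\langle Mw,e_1\rangle=\langle Mw,e_2\rangle=0$, and let $T$ be the basis matrix. Since $M^Te_i=-Me_i$, we have $T^TMT=(-R)\oplus M'$. Here $M'$ is monotone, and it is nonzero by the rank assumption. Algorithm 2.2 is invariant under the substitution $x=T\tilde x$, so we may assume $M=(-R)\oplus M'$.

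*An orbit in $\mathbb R^n$.* We claim that there are a Lipschitz, strictly convex $C^1$ function $\varphi$ and a bounded sequence $\{z^k\}$ without cluster points in $\ker M$, such that for all large $k$
$$\nabla\varphi(z^{k+1})=\nabla\varphi(z^k)-\lambda_kMz^{k+1}.\tag{5}$$

If $\sum\lambda_k^2<\infty$, we use the classical rotation example. Lemma 4.5, with $\Psi=\|\cdot\|^2/2$, gives $\varphi$ with $\nabla\varphi=I$ on the unit ball. Take $z^k=(x^k,0)$, where $\|x^0\|=1$ and $x^{k+1}=(I-\lambda_kR)^{-1}x^k$. Then $\|x^k\|^2=\prod_{i<k}(1+\lambda_i^2)^{-1}$ has a positive limit.

If $\sum\lambda_k^2=\infty$, take $H,u^k,x^k$ from Proposition 4.1. Choose $0\ne y^0\in\operatorname{ran}M'$ and put $y^{k+1}=(I+\lambda_kM')^{-1}y^k$. These vectors are nonzero and lie in $\operatorname{ran}M'=(\ker M')^\perp$. For some $c>0$,
$$\|y^k\|^2\ge\|y^{k+1}\|^2+\lambda_k^2\|M'y^{k+1}\|^2\ge(1+c\lambda_k^2)\|y^{k+1}\|^2.$$
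So the $y^k$ are pairwise distinct and tend to zero.

Let $\Psi(u,y)=H(u)+\|y\|^2/2$. Let $S$ consist of the pairs $((x^k,y^k),(u^k,y^k))$ and the pairs $((z,0),(z,0))$ with $\|z\|=1$. This set is compact by Proposition 4.1.

To check the hypothesis of Lemma 4.5, note that $(x,y)\in\partial\Psi(u',y')$ requires $y=y'$. For distinct elements of $S$, this leaves only two circle points $z\ne z'$. For these, $\Delta=\|z-z'\|^2/2>0$, so $z\notin\partial H(z')$. The lemma now yields (5) with $z^k=(x^k,y^k)$. Every cluster point has the form $(z,0)$ with $\|z\|=1$, which proves the claim.

*Insertion into $h_0$.* Equation (5) also holds for $\varphi_\varepsilon(x)=\varepsilon^2\varphi(x/\varepsilon)$ and the points $\varepsilon z^k$. Let $\ell$ be the affine tangent function of $h_0$ at $0$. Take a closed ball $B\subset U\cap\operatorname{int}K$ centred at $0$, and put $3\eta=\min_{\partial B}(h_0-\ell)>0$. Since $\varphi$ is Lipschitz, we can choose $\varepsilon$ so small that $|\varphi_\varepsilon|\le\eta/4$ on $B$ and all points $\varepsilon z^k$ lie in $B\cap\{h_0-\ell<\eta/4\}$.

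Let $\vartheta$ be convex and $C^1$, with $\vartheta(t)=|t|$ for $|t|\ge\eta/2$. The smoothed maximum
$$\Theta(a,b)=\tfrac12\big(a+b+\vartheta(a-b)\big)$$
is convex and nondecreasing in each variable, and $\Theta(a+t,b+t)=\Theta(a,b)+t$. Applied to two strictly convex functions, it therefore gives a strictly convex function. Define
$$h=\ell+\Theta(\varphi_\varepsilon+\eta,\ h_0-\ell)\ \text{ on }B,\qquad h=h_0\ \text{ on }K\setminus B.$$
We have $h=h_0$ near $\partial B$. So $h$ is continuous and strictly convex on $K$, and $C^1$ in its interior.

For every $u$, the function $h-\langle u,\cdot\rangle$ attains its minimum. A boundary minimizer would also minimize $h_0-\langle u,\cdot\rangle$, which is impossible. This proves (B.1). For $y\notin B$ we have $D_h(x,y)=D_{h_0}(x,y)+(h-h_0)(x)$, which gives (B.2) and the boundary case of (B.3). The interior case of (B.3) follows from continuity.

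Near each point $\varepsilon z^k$ we have $h=\ell+\varphi_\varepsilon+\eta$. Thus these points satisfy (2) for large $k$, and backward extension supplies the starting point. □

**Example 4.7.** The Lagrangian operator of $\min\{\frac12\langle Qx,x\rangle:Bx=0\}$, with $Q$ symmetric and positive semidefinite, is
$$M=\begin{pmatrix}Q&B^T\\-B&0\end{pmatrix}.$$
It has the CPP only if $B=0$. Nevertheless, part 1 applies whenever $\ker Q\subset\ker B$. Otherwise part 2 applies, provided that $\operatorname{rank}M\ge3$. This includes $F(x)=(x_2,-x_1,x_3)$ and every bilinear saddle function $\langle Bx,y\rangle$ with $\operatorname{rank}B\ge2$.

## 5. Divergence on a ball

When $\sum\lambda_k^2=\infty$, Theorem 3.2 shows that the kernel just constructed cannot have a locally Lipschitz gradient. If the solution lies on the boundary, smoothness of the kernel no longer helps.

**Theorem 5.1.** *Let $\underline\chi:=\inf\chi_k>0$. The iterates converge to a solution for all problems satisfying Assumption A and (S), all kernels and all starting points if and only if (P) holds.*

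*More precisely, suppose that (P) fails. Let $K$ be the unit ball of $\mathbb R^3$, and let $h$ be any strongly convex kernel that is $C^\infty$ on $\operatorname{int}K$, such as (1). Then there is a $C^\infty$ operator satisfying Assumption A, with a unique solution and uniquely solvable subproblems, whose iterates from some starting point do not converge to that solution.*

**Proof.** Sufficiency is case 4 of Theorem 3.2. If $\sum\lambda_k<\infty$, any constant $F\ne0$ is an example, since $\{u^k\}$ converges and the limit of $\{x^k\}$ is interior.

So let $\sum\lambda_k=\infty$. The failure of (P) has the following consequence:

(∗) For all $\varepsilon,T>0$ there are arbitrarily late blocks $p\le k\le q$ on which $\lambda_k\le\varepsilon$ and $\sum_{k=p}^q\lambda_k>T$.

This is clear if only finitely many $\lambda_k$ exceed $\varepsilon$. Otherwise, apply the failure of (P) to the indices at which they do.

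The orbit will move very slowly near the solution, and make an excursion into the interior during selected blocks.

*Step 1: Coordinates.* Let $x^*=(0,0,1)$ and $E(u)=D_h(x^*,\nabla h^*(u))$. The function $E$ is positive, smooth and convex, with $\nabla E(u)=\nabla h^*(u)-x^*$. In particular, $\partial E/\partial u_3<0$.

Write $u=(v,u_3)$ with $v\in\mathbb C$, and fix $v$. Convexity gives $E\to\infty$ as $u_3\to-\infty$. As $u_3\to\infty$, the argument of Lemma 3.1(2) gives $x=\nabla h^*(u)\to x^*$, and so
$$0<E(u)\le h(x^*)-h(x)+\|u\|-u_3\to0.$$
Thus $v$ and $\sigma=E-1$ are global smooth coordinates, with range $\mathbb C\times(-1,\infty)$.

*Step 2: A vector field with returning trajectories.* Let $\eta:\mathbb C\to\mathbb C$ be smooth, with $\eta(\zeta)=\zeta/|\zeta|$ for $|\zeta|\ge1/2$. Define a vector field $X$ on $\mathbb R^3$, in these coordinates, by
$$\dot v=\zeta+i(1-\eta(\zeta)),\qquad\dot\sigma=-\sigma^2,\qquad\text{where }\zeta=1+i\sigma v.$$
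Then $\langle\nabla E,X\rangle\le0$. The field has no zeros, because $\dot v=1$ when $\sigma=0$.

For $s>2$ and $\xi=(r,\alpha)$ with $\|\xi\|<1$, put
$$\sigma=1/s,\qquad\theta=\alpha+\log s,\qquad v=is(1-e^{i\theta})+ire^{i\theta}.\tag{6}$$
Then $\zeta=(1-r/s)e^{i\theta}$, so $(s,\xi)$ is a chart on an open set. Differentiating (6) shows that $X=\partial/\partial s$ in this chart. Let
$$W=\{s\ge4,\ \|\xi\|+1/s\le1/2\}.$$

Suppose that $u\in W$ and $u'=u+\tau X(u')$, with $\tau\ge0$ and $\|u'-u\|$ small. Taylor's formula gives $s'-s=\tau+O(\tau^2)$ and $\xi'-\xi=O(\tau^2)$, uniformly for bounded $s$. Hence there is a positive nonincreasing function $\delta$ such that $\|u'-u\|\le\delta(s)$ implies
$$\tau/2\le s'-s\le1,\qquad\|\xi'-\xi\|\le1/s-1/s'.\tag{7}$$
Call such a step *short*. A short step ends in $W$ and changes $\theta$ by at most $2/s$.

*Step 3: A family of operators.* For $j\ge1$, put $s_j=e^{(2j+1)\pi}$ and $W_j=W\cap\{|s-s_j|\le4\}$. Choose smooth functions $\beta_j:\mathbb R^3\to[0,1]$ with compact support in $\{|s-s_j|<2,\ \|\xi\|<1\}$ and with $\beta_j=1$ on $W\cap\{|s-s_j|\le1\}$. By (6), $|v|\ge s_j-5$ on $W_j\cup\operatorname{supp}\beta_j$. These sets therefore form a locally finite family.

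For $b=(b_j)\in[0,1]^{\mathbb N}$, put
$$V_b=\rho\,\Big(1-\sum_jb_j\beta_j\Big)X.$$
Let $\kappa$ be a modulus of strong convexity of $h$. We choose the smooth function $\rho>0$ so that, for every $b$:

(a) $\|V_b\|\le1$, and $V_b$ is Lipschitz with constant $\underline\chi/2$;

(b) $V_b\circ\nabla h$, extended by zero outside $\operatorname{int}K$, is $C^\infty$ and Lipschitz with constant $\kappa\underline\chi/3$;

(c) $2\|V_b\|\le\underline\chi\,\delta(s_j+4)$ on $W_j$.

This is possible because all derivatives of $(1-\sum b_j\beta_j)X$ are locally bounded uniformly in $b$. A locally finite partition of unity with small positive coefficients makes $\rho$ and its derivatives up to order $m+1$ as small as we wish on each shell $m\le\|u\|\le m+1$. In particular, all derivatives of $V_b\circ\nabla h$ can be made to tend to zero at $\partial K$.

The set $N=\{x^*\}\cup\{x\in\operatorname{int}K:D_h(x^*,x)\le2\}$ is closed by Lemma 3.1(2). Take a smooth $\gamma\ge0$ with zero set $N$, and define
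$$F_b(x)=-V_b(\nabla h(x))+\gamma(x)(x-x^*).$$
Scale $\gamma$ so that the second term is Lipschitz on $K$ with constant $\kappa\underline\chi/3$. Then $\chi_k\nabla h+F_b$ is strongly monotone, so each subproblem has at most one solution. A solution exists by Brouwer's theorem, applied to $u\mapsto u^k-\lambda_kF_b(\nabla h^*(u))$.

We have $F_b(x^*)=0$ and $\langle F_b(x),x-x^*\rangle\ge\gamma(x)\|x-x^*\|^2$. Thus every solution belongs to $N$. If all $b_j<1$, then $F_b$ has no zero in $N\cap\operatorname{int}K$. In that case $SOL(K,F_b)=\{x^*\}$, and Assumption A holds.

*Step 4: Timing the excursions.* Let $u^0$ have coordinates $s=s_1-4$ and $\xi=0$. Consider
$$u^{k+1}=u^k+\lambda_kV_b(u^{k+1}).\tag{8}$$
By (a) and the contraction principle, (8) defines a unique sequence. Each term depends continuously on each $b_j$, and
$$\|u^{k+1}-u^k\|\le2\lambda_k\|V_b(u^k)\|.\tag{9}$$
Convexity shows that $E(u^k)$ is nonincreasing. Hence $x^k=\nabla h^*(u^k)$ stays in $N$ and is the BPPA sequence for $F_b$. By (c) and (9), every step starting in some $W_j$ is short.

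We choose the $b_j$ inductively. Suppose that $b_1,\dots,b_{j-1}<1$ and an index $n_j$ have been fixed so that:

- $u^0,\dots,u^{n_j}$ do not depend on the remaining $b_i$;
- all steps up to $u^{n_j}$ are short;
- $s(u^{n_j})\in[s_j-4,s_j-3]$.

This holds for $j=1$ with $n_1=0$. Temporarily put $b_i=0$ for $i>j$.

If $b_j=1$, the sequence stays in $W_j\cap\{s<s_j-1\}$ from $n_j$ on. Indeed, by (7), a step leaving this set would end at a zero of $V_b$, contrary to (8). If $b_j=0$, then (7) and $\sum\lambda_k=\infty$ show that $s$ exceeds $s_j+2$ at some index $m>n_j$.

Let $\rho_j>0$ be the minimum of $\rho$ on $W\cap\{s\le s_{j+1}\}$. By (∗), there is a block $[p,q]$ with $p\ge m$ such that
$$2\lambda_k\le\delta(s_{j+1})\quad(p\le k\le q),\qquad\rho_j\sum_{k=p}^q\lambda_k>2s_{j+1}.$$
The value $E(u^p)$ is below $1+1/(s_j+2)$ for $b_j=0$ and above it for $b_j=1$. Fix $b_j\in(0,1)$ for which equality holds. Since $E(u^k)$ is monotone, induction on $k$ gives $u^k\in W_j$ for $n_j\le k\le p$, and $s(u^p)=s_j+2$.

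Within the block, as long as $s<s_{j+1}-4$, the steps are short by (9) and end outside the supports of all $\beta_i$. By (7), each increases $s$ by at least $\lambda_k\rho_j/2$ and at most $1$. So there is a first index $n_{j+1}\le q+1$ with $s(u^{n_{j+1}})\in[s_{j+1}-4,s_{j+1}-3]$. The points constructed so far avoid the supports of $\beta_i$ for $i>j$, so they do not depend on those $b_i$. The induction is complete.

*Step 5: Cluster points.* For the resulting $b$, all steps are short, and both $s$ and $\theta$ tend to infinity. Therefore $\theta$ comes within $2/s$ of a multiple of $2\pi$ infinitely often. At those indices, (6) gives $|v|\le3$ and $0<\sigma<1$. The corresponding $u^k$ lie in a compact set, so $\{x^k\}$ has a cluster point in $\operatorname{int}K$. It does not converge to $x^*$. □

**Remark 5.2.** In this construction, $\{u^{n_j}\}$ is unbounded, so $x^*$ is also a cluster point. Moreover, $D_h(x^*,x^k)\to1$. Thus convergence of the Bregman distances from a boundary cluster point does not imply convergence of the sequence, and [13, Theorem 4.6] needs an additional hypothesis. The two convergence results of [13] quoted in the introduction are unaffected, since they follow from Theorem 3.2.

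## 6. Concluding Remarks

Under (I) or (S), the cutting plane property can be dropped, but the parameter condition must then be strengthened. The exact conditions for convergence with all kernels and all operators satisfying Assumption A are:

- $\sum1/\chi_k=\infty$, for operators with the CPP;
- $\liminf\chi_k<\infty$, under (I) without the CPP;
- condition (P), under (S) without the CPP, for parameters bounded away from zero.

In Theorem 4.6 the operator is fixed, while the kernel and the starting point depend on $\{\chi_k\}$. In Theorem 5.1 the kernel is fixed, while the operator depends on $\{\chi_k\}$ and is only claimed to be pseudomonotone with respect to the solution set.

Two questions remain open. The first is to determine the admissible sequences for matrices congruent to $R\oplus0$, the only nonzero monotone matrices not covered by Theorem 4.6. Our construction has no extra coordinate available for them. The second is whether a monotone operator can produce divergence under (S) with a smooth kernel and $\sum1/\chi_k^2=\infty$.

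## References

[1] D. Azagra, C. Mudarra: Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$, Proc. London Math. Soc. 114 (2017) 133–158.

[2] H. H. Bauschke, R. Goebel, Y. Lucet, X. Wang: The proximal average: basic theory, SIAM J. Optim. 19 (2008) 766–785.

[3] J. Bolte, E. Pauwels: Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022) 553–603.

[4] H. Brézis, P.-L. Lions: Produits infinis de résolvantes, Israel J. Math. 29 (1978) 329–345.

[5] J. M. M. Brito, F. Lara, J. Yuan: Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm, arXiv:2611.23997 (2026).

[6] R. E. Bruck: Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, J. Funct. Anal. 18 (1975) 15–26.

[7] R. Burachik, A. Iusem: A generalized proximal point algorithm for the variational inequality problem in a Hilbert space, SIAM J. Optim. 8 (1998) 197–216.

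[8] G. Chen, M. Teboulle: Convergence analysis of a proximal-like minimization algorithm using Bregman functions, SIAM J. Optim. 3 (1993) 538–543.

[9] J.-P. Crouzeix, P. Marcotte, D. Zhu: Conditions ensuring the applicability of cutting-plane methods for solving variational inequalities, Math. Program. 88 (2000) 521–539.

[10] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, J. Bolte: Optimal complexity and certification of Bregman first-order methods, Math. Program. 194 (2022) 41–83.

[11] J. Eckstein: Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming, Math. Oper. Res. 18 (1993) 202–226.

[12] A. Kaplan, R. Tichatschke: Bregman functions and proximal methods for variational problems with nonlinear constraints, Optimization 56 (2007) 253–265.

[13] N. Langenberg: On the cutting plane property and the Bregman Proximal Point Algorithm, J. Convex Analysis 18 (2011) 601–619.

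[14] J.-J. Moreau: Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.

[15] F. Orabona: Last-iterate convergence of optimistic multiplicative weight update, arXiv:2606.11773 (2026).

[16] M. Solodov, B. Svaiter: An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions, Math. Oper. Res. 25 (2000) 214–230.
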